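# The Worst-Case Competitive Ratio of Incremental Protection Against False-data Injection Attacks Is $n^{1/2-o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi and Zhang proposed to defend DC state estimation in stages: whenever new state variables become critical, the operator secures the fewest additional meters that protect them. We determine how far this rule can be improved when future targets are unknown and secured meters stay secured. With $n$ state variables and $k$ stages, the cheapest extension costs at most $\min\{k,\sqrt n\}$ times the optimum in hindsight. We construct networks of maximum degree three, with all reactances equal to one, on which every scheme has competitive ratio at least $(1-o(1))k$ for all $k$ up to $n^{1/2-o(1)}$. The bound is unconditional and covers randomized schemes with unlimited computation. This construction depends on the exact reactances. A second construction gives the bound $\Omega(n^{1/37})$ for all positive reactances, and hence also for the Steiner tree formulation of the problem. With flow meters alone, the ratio is known to be $\Theta(\log k)$.

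## I. Introduction

### A. Motivations and summary of contributions

An attacker who alters meter readings consistently with the power flow equations can bias a state estimator without raising an alarm [2]. Securing $n$ suitable meters protects all $n$ state variables [3], but this is expensive. Bi and Zhang [1] therefore asked for the fewest meters that protect a chosen subset of the variables. They stated the problem through a rank condition and solved it as a *minimum measured Steiner tree* (MMST) problem.

They also observed that a security upgrade takes a long time. In [1, Sec. V-C], sets $\mathcal D_1,\mathcal D_2,\ldots$ of state variables are protected one after another, each by a cheapest addition to the meters already secured. The sets may be arbitrary, and no guarantee relative to the optimum is given.

With flow meters alone, this procedure is the greedy algorithm for online Steiner tree, which loses only a logarithmic factor. One might hope for a similar guarantee with injection meters, perhaps from a scheme that secures extra meters in anticipation of later targets. We show that no such scheme exists. Our contributions are as follows.

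- We construct networks of maximum degree three with unit reactances on which every scheme loses a factor $(1-o(1))k$ over $k$ stages, for all $k$ up to $n^{1/2-o(1)}$ (Theorem 2). Cheapest extension under the rank condition loses at most $\min\{k,\sqrt n\}$. It is therefore optimal in the worst case, up to a factor $1+o(1)$ in this range of $k$ and up to $n^{o(1)}$ in general.
- We construct networks of maximum degree three on which every scheme loses $\Omega(n^{1/37})$ for every choice of positive reactances (Theorem 1). This bound also applies to the MMST formulation.
- For the tight bound, we build a linear system that stores any signed combination of a bounded number of long messages. Its sparse solutions are all of this form, and for our parameters its size is almost linear in the sparsity bound (Lemma 6).

No complexity assumption is used. The scheme knows the whole network, and each stage names a single bus.

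### B. Related works

Meter protection has mainly been studied offline [1], [3], [5], often through the spanning tree characterization of observability [4]. To our knowledge, the only recorded lower bound that applies to incremental protection is the $\Omega(\log k)$ bound of Imase and Waxman for online Steiner tree [6].

Several neighboring online problems have polylogarithmic ratios, including set cover [8] and node-weighted Steiner forest [9]. Recent lower bounds for randomized set cover [10], [11] are therefore polylogarithmic in the total instance size.

The closest work in method is that of Hoppenworth, Long, Mahabadi and Tarnawski [12] on online directed Steiner network. Their adversary hides a low-degree polynomial and reveals one value in each round. We also reveal a hidden codeword one symbol at a time. Two further difficulties arise here. Meter readings combine linearly, so contributions can cancel. Moreover, the exponent $1/2$ leaves room for only an $n^{o(1)}$ overhead.

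We use the expansion theorem for multiplicity codes of Kalev and Ta-Shma [13]. Lemma 2 combines the unique-neighbor argument for expander codes [14] with a closure operation of the kind used in proof complexity [15]. The triangle argument in Lemma 5 is in the spirit of the agreement test of Raz and Safra [16].

Section II gives the model, and Section III proves a lemma common to both constructions. Sections IV and V treat arbitrary and unit reactances, respectively. Section VI discusses the scope of the results, and Section VII concludes.

## II. Preliminary

### A. DC measurement model and protection

A network has $n+1$ buses, including a reference bus $R$, and a positive reactance on each line. An attack adds a vector $\mathbf c$ with $c_R=0$ to the estimated phase angles. On $\mathbf c$, a flow meter on line $xy$ reads $c_x-c_y$ divided by the reactance. An injection meter at $x$ reads the sum of these quantities over the lines at $x$.

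A set $\mathcal P$ of meters *protects* a set $\mathcal D$ of buses if every $\mathbf c$ on which all of $\mathcal P$ reads zero vanishes on $\mathcal D$. Equivalently, each $c_d$ with $d\in\mathcal D$ is a linear combination of the readings in $\mathcal P$. This is the rank condition of [1]. Let $\mathrm{opt}(\mathcal D)$ be the least size of such a set. All networks below are *observable*, meaning that the set of all meters protects every bus.

### B. Incremental protection

**Definition 1 (competitive ratio):** A *scheme* knows the network and receives nonempty sets $\mathcal D_1,\ldots,\mathcal D_k$ of non-reference buses, one at a time. After seeing $\mathcal D_j$, it chooses $\mathcal P_j\supseteq\mathcal P_{j-1}$ protecting $\mathcal D_j$, possibly at random. Here $\mathcal P_0=\emptyset$. Its *competitive ratio over $k$ stages* is the maximum, over fixed sequences, of
$$\mathbb E|\mathcal P_k|\,/\,\mathrm{opt}(\mathcal D_1\cup\dots\cup\mathcal D_k).$$

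The *cheapest-extension rule* minimizes $|\mathcal P_j\setminus\mathcal P_{j-1}|$ at each stage. It is the rule of [1, Sec. V-C], stated for the rank condition.

**Proposition 1:** The cheapest-extension rule has competitive ratio at most $\min\{k,\sqrt n\}$.

*Proof:* Let $\mathcal D=\bigcup_j\mathcal D_j$. Each stage adds at most $\mathrm{opt}(\mathcal D)$ meters. A stage that adds any meter names a new bus, so there are at most $\min\{k,|\mathcal D|\}$ such stages. The secured readings stay linearly independent, so $|\mathcal P_k|\le n$. Since $\mathrm{opt}(\mathcal D)\ge|\mathcal D|$, the ratio is at most $\min\{k,|\mathcal D|,n/|\mathcal D|\}$. ∎

Both lower bounds use the following criterion. We write $[K]=\{1,\ldots,K\}$.

**Lemma 1:** Suppose that a network has buses $d_{t,v}$, for $t\in[K]$ and $v\in[Q]$, with two properties.

- **(a)** For all $v_1,\ldots,v_K$, we have $\mathrm{opt}(\{d_{1,v_1},\ldots,d_{K,v_K}\})\le U$.
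- **(b)** If $|\mathcal P|<K\kappa$, then all but $\varepsilon KQ$ pairs $(t,v)$ are *expensive*: every $\mathcal P'\supseteq\mathcal P$ protecting $d_{t,v}$ has $|\mathcal P'\setminus\mathcal P|\ge\kappa$.

Then, for $k\le K/2$, every scheme has competitive ratio at least $(1-2\varepsilon)k\kappa/U$.

*Proof:* At each stage request $d_{t,v}$, with $t$ uniform among the unused indices and $v$ uniform. The optimum is at most $U$.

Let $I_j=1$ if $|\mathcal P_{j-1}|\ge K\kappa$ or request $j$ is expensive for $\mathcal P_{j-1}$, and let $I_j=0$ otherwise. At least $KQ/2$ pairs are available at each stage, so $\mathbb E I_j\ge1-2\varepsilon$. In every outcome, $|\mathcal P_k|\ge\kappa\sum_jI_j$. Thus some fixed sequence has expected cost at least $(1-2\varepsilon)k\kappa$. ∎

### C. Network components

A *tie* is a line with a flow meter. An *averaging element* on distinct buses $x,y,z$ is a new bus $g$ with an injection meter, unmetered lines to $x$ and $y$, and a tie to $z$. Its two meters read zero exactly when
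$$c_g=c_z=\vartheta c_x+(1-\vartheta)c_y.$$
Here $\vartheta\in(0,1)$ depends on the reactances, and $\vartheta=1/2$ if they are equal. We use no other injection meters.

At the end of each construction, we *split* every bus of degree above three. It becomes a balanced binary tree of ties with one leaf for each incident line, and the root keeps the name of the bus. The result has maximum degree three, and its size is linear in the original number of lines.

An attack extends to the split network by being constant on each tree, so property (b) may be checked before splitting. A protecting set remains protecting if we add the leaf-to-root ties wherever a line that it measures ends at a split bus. This costs $O(\log n)$ meters for each such end.

## III. Signed Flows in a Layered Code

We first study an abstract linear system. A request that the operator has not anticipated will be shown to spread through most of its last layer, in spite of cancellations.

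### A. Expanding codes

**Definition 2 (loss):** For a code $C:\Omega\to\Sigma^\Delta$ and $Y\subseteq\Omega$, let
$$\Gamma(Y)=\{(j,C(\omega)_j):j\in[\Delta],\ \omega\in Y\}.$$
The code has *loss $e$ up to size $\ell$* if $|\Gamma(Y)|\ge(\Delta-e)|Y|$ whenever $|Y|\le\ell$.

**Lemma 2:** Let $C$ have loss $e$ up to size $\ell$. Let $b\ge1$, and let $X\subseteq[\Delta]\times\Sigma$ satisfy $|X|\le\ell/2$. There is $O\subseteq\Omega$ with $|O|\le|X|/b$ and the following property. If $|Y|\le\ell/2$ and $Y\not\subseteq O$, then some $\omega\in Y$ has at least $\Delta-2(e+b)$ of its pairs $(j,C(\omega)_j)$ outside $X\cup\Gamma(Y\setminus\{\omega\})$.

*Proof:* Take a largest $O$ with $|O|\le\ell$ and $|\Gamma(O)\setminus X|\le(\Delta-e-b)|O|$. The empty set qualifies. The loss bound gives $b|O|\le|X|$, so $|O|\le\ell/2$.

Put $Y'=Y\setminus O$ and $W=\Gamma(Y')\setminus(X\cup\Gamma(O))$. By maximality, $|W|>(\Delta-e-b)|Y'|$. At least $2|W|-\Delta|Y'|$ pairs of $W$ come from exactly one word of $Y'$. Averaging over $Y'$ gives $\omega$. ∎

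### B. The layered system

Fix $b\le\Delta$, a depth $h$, and a code $C:\Sigma^b\to\Sigma^\Delta$. The *wires* of level $i\in\{0,\ldots,h\}$ are the elements of $[\Delta]^i\times[b]^{h-i}$. A *site* of layer $i\in[h]$ is specified by all coordinates except the $i$th. Its $b$ inputs are the matching wires of level $i-1$, and its $\Delta$ outputs are the matching wires of level $i$.

There are $K=b^h$ *source* wires at level $0$ and $T=\Delta^h$ *terminal* wires at level $h$. One directed path joins each source to each terminal. A *label* is a pair consisting of a wire and a symbol of $\Sigma$. Any symbols on the sources extend to a *consistent labeling* of all wires, by applying $C$ at every site.

For each site $\sigma$ and word $\omega\in\Sigma^b$, fix a real $b\times\Delta$ matrix $A_{\sigma,\omega}$ such that
$$y^{\mathsf T}A_{\sigma,\omega}\ \text{has fewer than } b \text{ zero entries whenever } y\ne0.\tag{1}$$
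Given a function $y_\sigma:\Sigma^b\to\mathbb R^b$, define, for the $i$th input $\alpha$ and the $j$th output $\alpha'$ of $\sigma$,
$$\mathrm{in}_\alpha(a)=\sum_{\omega:\ \omega_i=a}y_\sigma(\omega)_i,\qquad
\mathrm{out}_{\alpha'}(a)=\sum_{\omega:\ C(\omega)_j=a}\big(y_\sigma(\omega)^{\mathsf T}A_{\sigma,\omega}\big)_j .$$

**Definition 3 (flow):** Let $\mathcal B$ be a set of sites. A *flow from the source label $(t,v)$ outside $\mathcal B$* is a family $(y_\sigma)_{\sigma\notin\mathcal B}$ such that:

1. $\mathrm{in}_\alpha=\mathrm{out}_\alpha$ on every wire joining two sites outside $\mathcal B$;
2. $\mathrm{in}_t(v)\ne0$, unless $t$ enters a site of $\mathcal B$.

Let $\beta_t$ be the fraction of paths from $t$ that meet $\mathcal B$. A site of layer $i$ lies on a fraction $b^{i-h}\Delta^{1-i}\le b/K$ of all source-to-terminal paths. Hence
$$\frac1K\sum_t\beta_t\le\frac{b|\mathcal B|}{K}.\tag{2}$$

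**Lemma 3:** Let $C$ have loss $e$ up to size $2B$, and suppose $\gamma=(2e+3b)/\Delta<1$. For every set $X$ of at most $B$ terminal labels, there is a set $Z$ of at most $B$ source labels with the following property. Take any flow from $(t,v)\notin Z$ outside any $\mathcal B$, in which each $y_\sigma$ has support of size at most $B$. Then at least
$$\big((1-\gamma)^h-\beta_t\big)T$$
terminal wires $\alpha$ leave a site outside $\mathcal B$ and have $\mathrm{out}_\alpha$ nonzero at a label outside $X$.

*Proof:* We mark labels as *old*, starting with $X$ at level $h$. Suppose that level $i$ has at most $B$ old labels. At each site $\sigma$ of layer $i$, apply Lemma 2 to its old output labels to get $O_\sigma$. Mark the $b$ input labels of each word of $O_\sigma$. By the bound on $|O_\sigma|$, level $i-1$ also has at most $B$ old labels. Let $Z$ be the old labels at level $0$.

Suppose that $\sigma\notin\mathcal B$ has an input on which $\mathrm{in}$ is nonzero at a label that is not old. Then the support of $y_\sigma$ is not contained in $O_\sigma$. Lemma 2 gives a word $\omega$ in the support with at least $\Delta-2(e+b)$ output labels that are neither old nor shared with another word in the support. At these labels, $\mathrm{out}$ equals the corresponding entry of $y_\sigma(\omega)^{\mathsf T}A_{\sigma,\omega}$. By (1), at least $(1-\gamma)\Delta$ of these values are nonzero.

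Now walk from $t$, choosing a uniform output at each site. Call the walk alive if it is still at $t$, or has met $\mathcal B$, or is on a wire where $\mathrm{out}$ is nonzero at a label that is not old. Each step keeps it alive with probability at least $1-\gamma$. It ends at a uniform terminal, and it meets $\mathcal B$ with probability $\beta_t$. ∎

## IV. A Polynomial Bound for All Reactances

The direct realization of the layered system uses one small subnetwork for each word at each site.

**Theorem 1:** For every large $n$, there is a metered graph of maximum degree three, with at most $n$ state variables, that has the following property. For all positive reactances it is observable, and every scheme has competitive ratio $\Omega(n^{1/37})$ over a suitable number of stages.

*Proof:* Take $b=2$, $\Delta=112$ and $e=4$, so that $\gamma=1/8$. Put $\kappa=(7/8)^hT=98^h$ and $B=2K\kappa=2\cdot196^h$.

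*Step 1: The code.* Let $\Sigma=[q]$, where $q$ is least with $q^2\ge9\cdot2^\Delta(2B)^3$, and choose $C$ uniformly at random. Expose the $\Delta m$ output symbols of $m\le2B$ given words in order. Each repeats an earlier symbol at the same position with probability at most $m/q$. So the probability that some set of $m$ words has at least $4m$ repeats is at most
$$(3q^2/m)^m\,2^{\Delta m}\,(m/q)^{4m}\le3^{-m}.$$
These bounds sum to less than one. Fix a code with loss $4$ up to size $2B$.

*Step 2: The network.* Create a bus for each label, and tie every terminal label to $R$. The buses $d_{t,v}$ are the source labels, so $Q=q$.

For each site $\sigma$ and word $\omega$, build a *ladder* as follows. Let $x_{0,j}$ be the bus of the $j$th output label of $\omega$, and let $x_{1,0}=x_{2,0}=R$. For $i\in[2]$ and $j\in[\Delta]$, an averaging element makes a new bus $x_{i,j}$ an average of $x_{i-1,j}$ and $x_{i,j-1}$. A tie, called a *link*, joins $x_{i,\Delta}$ to the $i$th input label of $\omega$.

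If the meters of these elements read zero, then
$$c(x_{1,m})=\pi_m\sum_{j\le m}a_j\,c(x_{0,j}),\qquad c(x_{2,\Delta})=\sum_m w_m\,c(x_{1,m})$$
for some positive numbers $\pi_m,a_j,w_m$. Hence $c(x_{i,\Delta})=\sum_jA_{ij}c(x_{0,j})$, where
$$A_{1j}=a_j\pi_\Delta,\qquad A_{2j}=a_j\sum_{m\ge j}w_m\pi_m .$$
The ratio $A_{2j}/A_{1j}$ strictly decreases in $j$, so (1) holds for all positive reactances. Induction from the terminal level shows that the network is observable. It has $O(Tq^2)=O((112\cdot196^3)^h)$ buses.

*Step 3: Property (a).* Extend $v_1,\ldots,v_K$ to a consistent labeling. Secure its terminal ties and, at each site, the ladder and links of its word. By induction from the terminal level, all buses measured by these meters are protected. After splitting, this gives $U=O(hT)$.

*Step 4: Property (b).* Let $|\mathcal P|<K\kappa$. Let $X$ be the terminal labels whose ties are in $\mathcal P$, and take $Z$ from Lemma 3. Suppose that $(t,v)\notin Z$ and that $\mathcal P'\supseteq\mathcal P$ protects $d_{t,v}$ with $|\mathcal P'\setminus\mathcal P|<\kappa$.

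Associate an equation in the label buses with each link and terminal tie of $\mathcal P'$. A link says that its input label equals $\sum_jA_{ij}c(x_{0,j})$. A terminal tie says that its label is zero. Every solution extends through the ladders to a vector on which $\mathcal P'$ reads zero.

Therefore $c(d_{t,v})=0$ is a linear combination of these equations. Comparing coefficients at each label shows that the multipliers of the links form a flow from $(t,v)$, with $\mathcal B=\emptyset$ and supports of size at most $|\mathcal P'|\le B$. It also shows that $\mathrm{out}$ can be nonzero at a terminal label only if its tie is in $\mathcal P'$. Lemma 3 now gives $\kappa$ ties in $\mathcal P'\setminus\mathcal P$, a contradiction. Thus (b) holds with $\varepsilon=B/(Kq)=o(1)$.

Lemma 1 gives the ratio $\Omega(K\kappa/(hT))=\Omega((7/4)^h/h)$. Take the largest $h$ allowed by $n$, and note that $(7/4)^{37}>112\cdot196^3$. ∎

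**Remark 1:** For almost all reactances, a measured subnetwork is observable exactly when it contains a spanning measured tree [4], [1]. The set in Step 3 therefore contains the meters of a feasible measured tree through the requested buses. Any procedure that maintains such trees without releasing meters is a scheme in our sense. So Theorem 1 also holds for the incremental MMST problem.

## V. The Tight Bound for Unit Reactances

To approach $\sqrt n$ we need $T=K^{1+o(1)}$, which calls for a large $b$. A site then has too many words to give each its own subnetwork. We replace the list of words by a much smaller linear system with the same sparse solutions.

### A. Binary forms and their derivatives

Let $p$ be prime, let $\mathbb F=\mathbb F_p$, and let $N\le p$. For $m\le N$, let $V_m$ be the $m$-dimensional space of homogeneous polynomials of degree $m-1$ in $\mathsf X,\mathsf Y$ over $\mathbb F$. For $z\in\mathbb F$, put
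$$\partial_z=z\,\frac{\partial}{\partial\mathsf X}+\frac{\partial}{\partial\mathsf Y}:V_m\to V_{m-1}.$$
These operators commute. We need two elementary facts.

**Taylor coefficients.** Write $f=\sum_ia_i(\mathsf X-z\mathsf Y)^i\mathsf Y^{m-1-i}$. Since $\partial_z$ kills $\mathsf X-z\mathsf Y$, the form $\partial_z^{m-r}f$ determines, and is determined by, $a_0,\ldots,a_{r-1}$. These are the first $r$ Taylor coefficients of $f(\mathsf X,1)$ at $z$.

**Two directions.** For $z\ne w$, substitute $\mathsf X=z\mathsf U+w\mathsf W$ and $\mathsf Y=\mathsf U+\mathsf W$. In the basis $\mathsf U^i\mathsf W^j/(i!\,j!)$, the operator $\partial_z$ deletes the first coefficient and $\partial_w$ deletes the last. For $m>2\tau$, this gives:

- **(D1)** If $g,g'\in V_{m-\tau}$ and $\partial_w^\tau g=\partial_z^\tau g'$, then some $f\in V_m$ has $\partial_z^\tau f=g$ and $\partial_w^\tau f=g'$.
- **(D2)** If $f\in V_m$ and $\partial_z^\tau f=\partial_w^\tau f=0$, then $f=0$.

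The next lemma is the theorem of [13], with a slightly weaker constant. Their argument is reproduced in the Appendix.

**Lemma 4 (Kalev and Ta-Shma):** If $1\le r\le m\le N$, $S\subseteq V_m$ and $|S|\le\ell$, then
$$\sum_{z\in\mathbb F}\big(|S|-|\partial_z^{m-r}S|\big)\le N(r+1)(p\ell)^{1/(r+1)}\,|S|.$$

### B. A compact system for sparse signed measures

A *measure* is a real function on a finite set, with either sign allowed. For a map $\phi$, the measure $\phi\mu$ is obtained by summing $\mu$ over the fibers of $\phi$. The unit mass at $f$ is $\delta_f$.

In this subsection, fix $r,\ell,\eta$ with
$$N(r+1)(p\ell)^{1/(r+1)}\le\eta p,\qquad 8\eta+3/p<1/2.\tag{3}$$
If $m-\tau\ge r$, then $\partial_z^\tau f$ determines $\partial_z^{m-r}f$. So Lemma 4 gives, for $S\subseteq V_m$ with $|S|\le\ell$,
$$\sum_z\big(|S|-|\partial_z^\tau S|\big)\le\eta p|S|.\tag{4}$$
This implies a separation property.

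- **(S)** If a measure $\mu$ on $V_m$ has support of size at most $\ell$ and $\partial_u^{m-r}\mu=0$ for all $u\in\mathbb F$, then $\mu=0$.

Indeed, every fiber meeting the support $S$ must meet it at least twice. The left side of (4), with $\tau=m-r$, is then at least $p|S|/2$, which forces $S=\emptyset$.

**Lemma 5 (gluing):** Let $m-3\tau\ge r$. Let $(\mu_z)_{z\in\mathbb F}$ be measures on $V_{m-\tau}$ whose support sizes sum to $M\le\ell$. Suppose that
$$\partial_w^\tau\mu_z=\partial_z^\tau\mu_w\quad\text{for all }z,w.\tag{5}$$
Then some measure $\nu$ on $V_m$, with support of size at most $M$, satisfies $\mu_z=\partial_z^\tau\nu$ for all $z$.

*Proof:* We use induction on $M$. The case $M=0$ is trivial. Let $S_z$ be the support of $\mu_z$, and put
$$\epsilon_z(w,u)=|S_z|-|\partial_u^\tau\partial_w^\tau S_z|.$$
Two applications of (4) give $\sum_{w,u}\epsilon_z(w,u)\le2\eta p^2|S_z|$.

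For distinct $z,w,u$, map each of $S_z,S_w,S_u$ into $V_{m-3\tau}$ by the operators $\partial^\tau$ of the other two indices. Call a point *crowded* if it has two preimages in one of the three sets. The number of $g\in S_z$ with a crowded image is at most
$$2\epsilon_z(w,u)+\epsilon_w(z,u)+\epsilon_u(z,w).$$

There are $p^2M$ tuples $(z,g,w,u)$ with $g\in S_z$. Call a tuple *good* if $z,w,u$ are distinct and the image of $g$ is not crowded. At most $(8\eta+3/p)p^2M$ tuples are not good. By (3), we can fix $z,g,w$ for which more than $p/2$ values of $u$ are good.

Take a good $u$, and let $\psi$ be the image of $g$. By (5), the three measures $\mu_z,\mu_w,\mu_u$ have the same image in $V_{m-3\tau}$. Its mass at $\psi$ is $a=\mu_z(g)\ne0$. Hence $S_w$ and $S_u$ each have exactly one preimage of $\psi$, say $g_w$ and $g_u$, and both have mass $a$. Restricting each pairwise identity (5) to the points that map to $\psi$ gives
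$$\partial_w^\tau g=\partial_z^\tau g_w,\qquad \partial_u^\tau g=\partial_z^\tau g_u,\qquad \partial_u^\tau g_w=\partial_w^\tau g_u .$$

Only one element of $S_w$ satisfies the first equation, so $g_w$ does not depend on $u$. By (D1), choose $f\in V_m$ with $\partial_z^\tau f=g$ and $\partial_w^\tau f=g_w$. For every good $u$, the form $\partial_u^\tau f-g_u$ is killed by both $\partial_z^\tau$ and $\partial_w^\tau$. It is zero by (D2).

Now subtract $a\,\delta_{\partial_u^\tau f}$ from $\mu_u$ for every $u\in\mathbb F$. This preserves (5). It removes a support point for each good $u$ and adds at most one for each other $u$, so $M$ decreases. Apply the induction hypothesis and add $a\,\delta_f$ to the result. ∎

A *probe* of $V_m$ is an operator $\partial_z^{\,i}\partial_w^{\,j}:V_m\to V_r$ with $i,j\ge0$ and $i+j=m-r$. We allow $z=w$.

**Lemma 6:** For $r+2\le m\le N$, there is a homogeneous real linear system $G_m$ with the following properties.

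1. Its variables form $p^{O(\log m)}$ tables, each indexed by $V_{r+2}$. Its coefficients are $0,\pm1$, and each variable occurs in $O(p^2\log m)$ equations.
2. Each $f\in V_m$ has a solution $\chi(f)$ that is a unit mass in every table.
3. Each probe $\pi$ has a *readout* $\rho_\pi$, which takes the image of one table under a map $V_{r+2}\to V_r$, such that $\rho_\pi\chi(f)=\delta_{\pi f}$.
4. Every solution $x$ with $|\mathrm{supp}\,x|\le\ell$ equals $\sum_f\nu(f)\chi(f)$ for some $\nu$ with $|\mathrm{supp}\,\nu|\le|\mathrm{supp}\,x|$.

*Proof:* For $m=r+2$, take one table, no equations, $\chi(f)=\delta_f$ and $\rho_\pi x=\pi x$.

For larger $m$, let $\tau=\lfloor(m-r)/3\rfloor$. Take a copy of $G_{m-\tau}$, with variables $x^z$, for each $z\in\mathbb F$. For all $z\ne w$ and all $u$, add the equations
$$\rho_{\partial_u^{m-2\tau-r}\partial_w^\tau}\,x^z=\rho_{\partial_u^{m-2\tau-r}\partial_z^\tau}\,x^w.\tag{6}$$
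Since $0\le m-\tau-r-2\le\frac23(m-r-2)$, the recursion has depth $O(\log m)$. Each level puts a variable in $O(p^2)$ further equations. This proves property 1.

Define $\chi(f)=(\chi(\partial_z^\tau f))_{z\in\mathbb F}$. It satisfies (6) because the operators commute. Every probe has an exponent of at least $\tau$, so it factors as $\pi'\partial_z^\tau$ with $\pi'$ a probe of $V_{m-\tau}$. Use $\rho_{\pi'}x^z$ as its readout. This proves properties 2 and 3.

For property 4, induction represents each $x^z$ by a measure $\mu_z$, with support sizes summing to at most $|\mathrm{supp}\,x|$. By (6), the measure $\partial_w^\tau\mu_z-\partial_z^\tau\mu_w$ satisfies the hypothesis of (S), so it is zero. Lemma 5 then supplies $\nu$. ∎

### C. The network

**Theorem 2:** For every large $n$, there is an observable network with at most $n$ state variables, maximum degree three and all reactances equal to one, together with a number
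$$k_n\ge\sqrt n\cdot\exp\!\big(-O((\log n)^{3/4}\log\log n)\big),$$
such that every scheme has competitive ratio at least $(1-o(1))k$ over $k$ stages, uniformly for $1\le k\le k_n$.

*Proof:* We verify the hypotheses of Lemma 1 in five steps.

*Step 1: Parameters.* For a large integer $\lambda$, take a prime $p\in[2^{\lambda^2},2^{\lambda^2+1}]$ and set
$$b=2^\lambda,\quad h=\lambda^3,\quad\Delta=b\lambda^{12},\quad s=3\lambda^4,\quad N=bs,\quad E=\lambda^{\lambda^3}.$$
Then $K=2^{\lambda^4}$, $T=KE^{12}$ and $N,\Delta<p$. Every quantity of size $p^{O(\lambda)}$ is $E^{o(1)}$. Put
$$B=KTpE=pK^2E^{13},\qquad \ell=Q=KE^{14},\qquad\eta=1/\lambda .$$
Let $r$ be least with $p^r\ge\ell E$. Then $r+1\le2\lambda^2$, and
$$(p\ell)^{1/(r+1)}\le pE^{-1/(r+1)}\le p\lambda^{-\lambda/2}.$$
So (3) holds for large $\lambda$.

Let $\Sigma=V_s$. By Hermite interpolation, $f\mapsto(\partial_i^{N-s}f)_{i\in[b]}$ identifies $V_N$ with $\Sigma^b$. Define
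$$C(f)=(\partial_j^{N-s}f)_{j\in[\Delta]}.$$
Since $2pB\le2^s$, Lemma 4 shows that $C$ has loss $e=2N(s+1)=O(b\lambda^8)$ up to size $2B$. Hence $\gamma=O(\lambda^{-4})$ and $(1-\gamma)^h=1-o(1)$. For all sites and words use the Vandermonde matrix $A_{ij}=j^{\,i-1}$, which satisfies (1).

*Step 2: The linear system.* Give each site $\sigma$ a copy of $G_N$, with variables $x^{\sigma,i}$, for each $i\in[b]$. Give each terminal wire $\alpha$ a table $x^{\alpha,u}$ of *terminal variables*, indexed by $V_r$, for each $u\in\mathbb F$.

Write $\rho_{u,j}$ for the readout of the probe $\partial_u^{s-r}\partial_j^{N-s}$. For a wire $\alpha$ and $u\in\mathbb F$, define measures on $V_r$ by
$$\mathrm{In}_{\alpha,u}=\begin{cases}\rho_{u,i}\,x^{\sigma,i}&\text{if $\alpha$ is input $i$ of $\sigma$},\\ x^{\alpha,u}&\text{if $\alpha$ is terminal},\end{cases}$$
$$\mathrm{Out}_{\alpha,u}=\begin{cases}\sum_iA_{ij}\,\rho_{u,j}\,x^{\sigma,i}&\text{if $\alpha$ is output $j$ of $\sigma$},\\ 0&\text{if $\alpha$ is a source}.\end{cases}$$

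Let $\mathbf F$ be the integer matrix whose rows are the equations of all copies of $G_N$ and the coordinates of all differences $\mathrm{In}_{\alpha,u}-\mathrm{Out}_{\alpha,u}$. Identify $[Q]$ with a subset of $V_s$. The target vector $\mathbf g_{t,v}$ equals $\delta_{\partial_u^{s-r}v}$ on the rows of $(t,u)$, for each $u$, and is zero elsewhere.

Given $v_1,\ldots,v_K$, let $f_\sigma$ be the word at $\sigma$ in the consistent labeling. *Select* the support of $\chi(f_\sigma)$ in each copy at $\sigma$. On each terminal wire $\alpha$ with symbol $a$, also select the $p$ variables $x^{\alpha,u}(\partial_u^{s-r}a)$.

The selected columns of $\mathbf F$ span every $\mathbf g_{t,v_t}$. To see this, give source $t$ amplitude $1$ and the other sources amplitude $0$. At a site with input amplitudes $y$, put $x^{\sigma,i}=y_i\chi(f_\sigma)$ and give the outputs amplitudes $y^{\mathsf T}A$. Set each selected terminal variable to the amplitude of its wire, and the other terminal variables to zero. Then $\mathbf Fx=\mathbf g_{t,v_t}$.

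In particular, all targets lie in the column space. We may therefore keep only a row basis of $\mathbf F$, and the same coordinates of the targets, without changing the solutions of any system $\mathbf Fx=\mathbf g_{t,v}$.

*Step 3: Buses and meters.* Create a bus for each remaining row, and let $\xi$ be the vector of their values. With unit reactances, an averaging element imposes $c_x+c_y=2c_z$, so it computes any one of these values from the other two. Using $R$ as the constant zero, a bounded number of elements can double, negate or add values into a new bus.

For each column of $\mathbf F$, build a circuit of such elements that computes its inner product with $\xi$ into a new bus. Join this bus to $R$ by a *path* of ties, of length $E$ for a terminal variable and of length one otherwise. For each $(t,v)$, build a circuit that computes $\langle\mathbf g_{t,v},\xi\rangle$ into a new bus $d_{t,v}$, with no path attached.

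Each column and target has $E^{o(1)}$ nonzero entries of $E^{o(1)}$ bits, so each circuit has size $E^{o(1)}$. There are at most $hT$ sites and $p^{r+2}\le p^3KE^{15}$, so there are at most $K^2E^{27+o(1)}$ columns. After splitting, the network has at most $K^2E^{29}$ buses. It is observable because $\mathbf F$ has full row rank.

We will use the following fact.

- **(P)** If $\mathcal P'$ protects $d_{t,v}$, then $\mathbf Fx=\mathbf g_{t,v}$ has a solution supported on the variables whose paths lie entirely in $\mathcal P'$.

Otherwise, some $\xi$ is orthogonal to those columns but not to $\mathbf g_{t,v}$. Extend it through all circuits. On every other path, let the value drop to zero across an unsecured tie. All of $\mathcal P'$ then reads zero, while $c(d_{t,v})\ne0$.

*Step 4: Property (a).* Secure the circuits and paths of the selected columns, and the circuits of the $K$ targets. By Step 2, this protects the targets. The terminal paths cost $TpE$. Everything else, including the ties needed after splitting, costs $TE^{o(1)}$. Thus $U=(1+o(1))TpE$.

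*Step 5: Property (b).* Put
$$\kappa=\big((1-\gamma)^h-1/\lambda\big)\,T\,(p-2\eta p-2)\,E=(1-o(1))TpE .$$
Note that $\kappa\le\ell/4$ and $K\kappa\le B$. Fix $\mathcal P$ with $|\mathcal P|<K\kappa$.

A site *owns* the paths of its own variables and of the terminal variables on its outputs. Let $\mathcal B$ be the sites whose paths contain more than $\ell/4$ meters of $\mathcal P$. Then $|\mathcal B|\le4B/\ell$, and (2) bounds the mean of $\beta_t$ by $4pb/E$. So $\beta_t\le1/\lambda$ for all but $o(K)$ sources.

For a terminal wire $\alpha$ leaving a site outside $\mathcal B$, let $X_\alpha\subseteq\mathbb F\times V_r$ index its variables whose paths meet $\mathcal P$. Then $|X_\alpha|\le\ell/4$. By (4), the code $a\mapsto(\partial_u^{s-r}a)_{u\in\mathbb F}$ has loss $\eta p$ up to size $\ell$. Lemma 2, with $1$ in place of $b$, gives $O_\alpha\subseteq V_s$ with $|O_\alpha|\le|X_\alpha|$.

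Let $X=\bigcup_\alpha\{\alpha\}\times O_\alpha$. Then $|X|\le|\mathcal P|\le B$. Take $Z$ from Lemma 3, and note that $|Z|/(KQ)\le p/E=o(1)$. It remains to show that $(t,v)$ is expensive whenever $(t,v)\notin Z$ and $\beta_t\le1/\lambda$.

Suppose that $\mathcal P'\supseteq\mathcal P$ protects $d_{t,v}$ with $|\mathcal P'\setminus\mathcal P|<\kappa$, and take $x$ from (P). A site $\sigma\notin\mathcal B$ has at most $\ell/2$ nonzero variables. By Lemma 6,
$$x^{\sigma,i}=\sum_f y_\sigma(f)_i\,\chi(f)\qquad(i\in[b])$$
for some $y_\sigma:V_N\to\mathbb R^b$ with support of size at most $\ell/2\le B$. On the inputs and outputs of such a site, respectively,
$$\mathrm{In}_{\alpha,u}=\partial_u^{s-r}\,\mathrm{in}_\alpha,\qquad \mathrm{Out}_{\alpha,u}=\partial_u^{s-r}\,\mathrm{out}_\alpha .$$
Property (S) now gives $\mathrm{in}_\alpha=\mathrm{out}_\alpha$ on each wire between two such sites. It also gives $\mathrm{in}_t=\delta_v$ if $t$ enters such a site. Hence $(y_\sigma)$ is a flow from $(t,v)$ outside $\mathcal B$.

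By Lemma 3, at least $((1-\gamma)^h-1/\lambda)T$ terminal wires $\alpha$ leave a site outside $\mathcal B$ and have the support of $\mathrm{out}_\alpha$ not contained in $O_\alpha$. On each of them, this support has size at most $\ell/2$, and $x^{\alpha,u}=\partial_u^{s-r}\mathrm{out}_\alpha$. Lemma 2 therefore gives at least $p-2\eta p-2$ nonzero terminal variables outside $X_\alpha$.

The path of each such variable lies in $\mathcal P'$ and misses $\mathcal P$. These paths are disjoint and have $E$ meters each. Thus $|\mathcal P'\setminus\mathcal P|\ge\kappa$, a contradiction. This proves (b) with $\varepsilon=o(1)$.

Lemma 1 gives the ratio $(1-o(1))k$ for all $k\le K/2$. Given $n$, take the largest $\lambda$ with $K^2E^{29}\le n$, and let $k_n=K/2$. Then $\log_2n=2\lambda^4+O(\lambda^3\log\lambda)$, which gives the stated bound on $k_n$. ∎

**Remark 2:** At $k=k_n$, the random requests of Lemma 1 can always be protected by $n^{1/2+o(1)}$ meters. Every scheme secures $n^{1-o(1)}$ meters in expectation. Up to a factor $n^{o(1)}$, it might as well have protected the whole network at the start.

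## VI. Discussions

### A. Targets drawn from a known distribution

The polynomial loss does not require an adversarial order. In the network of Theorem 2, draw $K$ requests independently and uniformly from the buses $d_{t,v}$. The proof of Lemma 1 gives expected cost at least $(1-o(1))K\kappa$. The most frequent index $t$ occurs $O(\log K)$ times in expectation, so the expected optimum is $O(U\log K)$ by property (a).

The ratio of these expectations is still at least $n^{1/2-o(1)}$, although the scheme knows the distribution. With flow meters alone, a constant ratio is achievable in this setting [7].

### B. The role of the reactances

The cheap solutions in Theorem 2 use cancellations that come from equal reactances, and they need not form measured trees. That theorem therefore concerns the rank formulation of [1]. For generic reactances, we have shown only that the best ratio lies between $\Omega(n^{1/37})$ and $\sqrt n$.

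Both constructions are asymptotic, and neither is designed to be planar. They rule out general guarantees but do not predict performance on the standard test systems.

## VII. Conclusions

The best worst-case competitive ratio for incremental protection in the DC model is $n^{1/2-o(1)}$, already on networks of maximum degree three with unit reactances. Over $k$ stages, for $k$ up to $n^{1/2-o(1)}$, it is $(1-o(1))k$. Cheapest extension attains both bounds, and a polynomial loss persists on a suitable network for all positive reactances. A substantially better guarantee needs further assumptions on the network or on the future targets.

## Appendix: Proof of Lemma 4

We follow [13]. Regard $S$ as a set of univariate polynomials of degree below $N$, and put
$$J(S)=\{(z,f(z),f'(z),\ldots,f^{(r-1)}(z)):z\in\mathbb F,\ f\in S\},\qquad d=(r+1)(p\ell)^{1/(r+1)}.$$
We must show that $|J(S)|\ge(p-dN)|S|$, and we may assume $dN<p$.

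More than $p\ell$ monomials in $r+1$ variables have all exponents at most $(p\ell)^{1/(r+1)}$. Hence some nonzero $\Phi(\mathsf X,\mathsf Y_0,\ldots,\mathsf Y_{r-1})$ of total degree at most $d$ vanishes on $J(S)$. For $f\in S$, the polynomial
$$\Phi[f]=\Phi(\mathsf X,f,f',\ldots,f^{(r-1)})$$
has $p$ roots and degree at most $dN$, so it is zero.

We prove the bound, by induction on $\deg\Phi\le d$, for every set $S$ on which $\Phi[f]=0$. If $\Phi$ involves no $\mathsf Y_j$, then $S$ is empty. Otherwise, let $j$ be the largest index that occurs, and put $\Psi=\partial\Phi/\partial\mathsf Y_j$. This polynomial is nonzero because $d<p$. By induction, the bound holds for $S_1=\{f\in S:\Psi[f]=0\}$.

Each $f\in S\setminus S_1$ has at least $p-dN$ points $z$ with $\Psi[f](z)\ne0$. Suppose that another $g\in S$ gives the same element of $J(S)$ at such a point. Then $g-f$ has lowest term $a(\mathsf X-z)^i$, with $a\ne0$ and $j<i<p$. By Taylor expansion, the coefficient of $(\mathsf X-z)^{i-j}$ in $\Phi[g]-\Phi[f]$ is
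$$\Psi[f](z)\;a\;i(i-1)\cdots(i-j+1)\ne0,$$
a contradiction. So each $f\in S\setminus S_1$ contributes at least $p-dN$ elements of $J(S)$ that come from no other member of $S$. ∎
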